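# Retrofit Control with Bounded Harm: The Exact Mean-Square Performance Limit and Its Attainment by Online Environment Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrofit controller keeps a stable network stable, however wrong its model of the environment is. It can still perform far worse than no retrofit. We determine what is achievable when this harm must be bounded. We consider a known, stable, discrete-time linear subsystem whose white Gaussian disturbance can be reconstructed locally. Its linear time-invariant environment is known only to form a stable network with it. For $\rho>1$, a controller is $\rho$-safe if, in every such environment and at every time, neither the operator's expected accumulated cost nor the mean square of any environment signal exceeds $\rho$ times its value without retrofit. We prove that the least long-run cost over all $\rho$-safe controllers, including nonlinear, randomized and adaptive ones, is the value of a convex program. A single controller, which models the environment online without probing signals, attains this value in every environment. The limit is exact for undisturbed environments and, under a rank condition, for environments with disturbances of bounded power. Any number of operators with a common clock and independent disturbances can run the controller together without increasing $\rho$.

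**Keywords:** Retrofit control, Online modeling, Modular design, Performance limitation, Network systems.

## 1 Introduction

The owner of one part of a large system should be able to upgrade it without consulting the other owners. For this to be acceptable, the upgrade must not break the whole system. It must also not make the system much worse, either for that owner or for anyone else.

Retrofit control [1] meets the first requirement for dynamical networks. An operator knows its own subsystem and treats the rest of the network as an unknown *environment*. A retrofit controller preserves stability for every environment with which the network was stable beforehand. The linear retrofit controllers are characterized in [3,4]. Ishizaki, Kawaguchi, Sasahara and Imura [2] showed that an approximate environment model can enter the design without endangering stability, whatever its error. They proposed online modeling, and simultaneous use by several operators, as subjects for further study.

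The second requirement is not met by these results. The performance bounds in [2,3] contain unknown gains of the environment, and they do not compare the upgraded network with the original one. As Section 2.3 shows, the ratio of the two costs can be infinite.

We therefore ask for the best performance compatible with bounding this ratio by $\rho>1$, uniformly over environments and horizons. Under Assumption 2.1 below, we obtain the following answers for mean-square costs.

- No causal controller can beat the value $F_\rho$ of an explicit convex program in an undisturbed environment, even if it was designed from the exact model of that environment. Under rank conditions, the limit persists when the environment is disturbed, and also when the operator of an undisturbed environment protects only itself.
- One controller, built from the subsystem model alone, attains $F_\rho$ in every environment. It needs no bound on the order, gain or decay rate of the environment, and its harm bound has no additive term.
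- When $N$ operators with independent disturbances run this controller on a common clock, the harm factor is still $\rho$.

Guarantees relative to a baseline are familiar in learning theory, and our requirement is modeled on them. In conservative bandits [5], such a guarantee costs only sublinear regret, whereas here it can leave a permanent gap. Anytime-competitive reinforcement learning [6] gives a pathwise guarantee, which is stronger than ours in that respect, but it needs known Lipschitz constants and perturbation bounds. Learning-augmented linear quadratic control [7] treats untrusted disturbance predictions for known dynamics. The general question of when safety leaves room for adaptation is studied in [8]. Regret bounds for unknown linear systems [9,10] depend on system constants that are unbounded over the environments considered here. Design with limited model information [11,12] measures its ratio against a fully informed designer, rather than against the preexisting network.

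We also use several known tools. Writing the input as a response to reconstructed disturbances is standard in system level synthesis [13] and online control [10]. Lemma 3.1 is a relative of Douglas's factorization lemma [14], and the example uses reverse water-filling [15].

Section 2 formulates the problem and gives a motivating example. Section 3 states the main theorem, proves the limit in the frequency domain, and constructs the controller in the time domain. Section 4 solves the example, and Section 5 concludes.

**Notation.** Signals start at $t=0$, initial states are zero, and $\lambda$ is the unit delay. We identify signals and causal systems with real power series in $\lambda$, which need not converge. For $X=\sum_pX_p\lambda^p$, let $\|X\|^2=\sum_p|X_p|^2$, where $|\cdot|$ is the Frobenius norm. The symbols $\|X\|_{\le h}$ and $\|X\|_{>h}$ restrict this sum to $p\le h$ and $p>h$. The $\mathcal L_\infty$-norm on the unit circle is $\|X\|_\infty$, and $\mathcal{RH}_\infty$ consists of the rational matrices without poles in $|\lambda|\le1$. A signal has *bounded power* if $\|x\|_{\le T}^2=O(T)$. Integrals are averages over the unit circle. Throughout, $\rho>1$ and $r=\sqrt\rho$.

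## 2 Review of Retrofit Control and Problem Formulation

### 2.1 General Formulation

As in [2], but in discrete time, consider a subsystem and its environment

$$
\begin{bmatrix}w\\ z\\ y\end{bmatrix}=
\underbrace{\begin{bmatrix}G_{wv}&G_{wd}&G_{wu}\\ G_{zv}&G_{zd}&G_{zu}\\ G_{yv}&G_{yd}&G_{yu}\end{bmatrix}}_{G}
\begin{bmatrix}v\\ d\\ u\end{bmatrix},\qquad v=\overline Gw+\overline d. \tag{1}
$$

Here $v$ and $w$ are the interconnection signals, $u$ is the control input, $y$ is a measurement, and $z$ is the evaluation output. The local disturbance is $d$. The remote disturbance $\overline d$ is an arbitrary deterministic sequence, and it is zero in [2].

**Assumption 2.1.**

1. $G\in\mathcal{RH}_\infty$ is known, and $G_{wv}$, $G_{wu}$, $G_{yu}$ are strictly causal.
2. The output $z$ contains $\alpha u$ as a subvector, for some $\alpha>0$.
3. The samples $d_t$ are independent standard Gaussian vectors of dimension at most $m$.
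4. The signals $y,w,v$ are measured, and $\begin{bmatrix}G_{yd}\\ G_{wd}\end{bmatrix}$ has a left inverse in $\mathcal{RH}_\infty$.

Item 4 lets the operator compute $d$, and hence $z$. It holds, for example, if $y$ is the state of $x_t=A_0x_{t-1}+B_0u_{t-1}+L_0v_{t-1}+W_0d_t$ and $W_0$ has full column rank.

A causal rational $\overline G$ is *admissible* if (1) with $u=0$ is internally stable. By the Youla parameterization, this means that
$$\overline Q=(I-\overline GG_{wv})^{-1}\overline G\in\mathcal{RH}_\infty .$$
Every $\overline Q\in\mathcal{RH}_\infty$ arises, namely from $\overline G=(I+\overline QG_{wv})^{-1}\overline Q$.

We call the rectified signal $\hat w=w-G_{wv}v$ the *outflow*. With $\xi=(I+\overline QG_{wv})\overline d$, the network becomes

$$
\hat w=G_{wd}d+G_{wu}u,\qquad v=\overline Q\hat w+\xi,\qquad z=Hd+Bu+G_{zv}\xi, \tag{2}
$$

where

$$
H=G_{zd}+G_{zv}\overline QG_{wd},\qquad B=G_{zu}+G_{zv}\overline QG_{wu}. \tag{3}
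$$

The output-rectifying retrofit controllers of [2] produce $u=Qd$. The stable filter $Q$ depends on the approximate model, but not on the actual environment.

### 2.2 Safety Requirement

A *controller* is any sequence of measurable rules that compute $u_t$ from the history of $(y,w,v)$ up to time $t$ and an independent random seed. A superscript $0$ marks the signals obtained with $u=0$.

**Definition 2.1.** A controller is *$\rho$-safe* if the following hold for every admissible $\overline G$, every $\xi$ and every $T\ge0$.

- **(S1)** $\mathbb E\|z\|_{\le T}^2\le\rho\,\mathbb E\|z^0\|_{\le T}^2$.
- **(S2)** $\mathbb E\,\ell(w,v)^2\le\rho\,\mathbb E\,\ell(w^0,v^0)^2$ for every real affine function $\ell$ of the interconnection signals up to time $T$.

Condition (S1) protects the operator. Condition (S2) protects everyone else, because each signal inside a linear environment is such an affine function. By (2), it is equivalent to impose (S2) on affine functions of $\hat w$. By conditioning, both inequalities extend to random remote disturbances independent of $d$ and of the seed.

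When $\xi$ has bounded power, (S1) bounds the mean power of $u$, and hence of every network signal. In this sense a safe controller preserves stability.

### 2.3 Motivating Example

Consider the scalar subsystem

$$
w=d+\lambda u,\qquad z=(w+v,\ \alpha u), \tag{4}
$$

with $\xi=0$ and small $\alpha$. Every stable $\overline G$ is admissible. The input $u=Qd$ has long-run cost
$$\|(1+\overline G)(1+\lambda Q)\|^2+\alpha^2\|Q\|^2 .$$

Take the model $\overline G_{\rm apx}=a\lambda/(1-a\lambda)$ with $0<a<1$. As $\alpha\to0$, the optimal filter is $Q=-a$. If the model is right, this lowers the cost from $1/(1-a^2)$ to $1$. If the true environment has $-a$ in place of $a$, it multiplies the cost by $1+3a^2$.

Moreover, $\overline G=-1$ gives $z^0=0$. Hence every fixed filter $Q\ne0$ violates (S1) for every $\rho$. In this example, no choice of approximate model makes a nontrivial controller of [2] safe.

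## 3 Theoretical Developments

### 3.1 Main Result

A *design* is a pair $(Q,\Theta)$ of a polynomial matrix $Q$ and a square Laurent polynomial matrix $\Theta$ such that

$$
G_{wd}+G_{wu}Q=G_{wd}\Theta. \tag{5}
$$

It has *degree at most $k$* if all exponents lie in $[-k,k]$. We call $(0,I)$ the *idle* design. Equation (5) says that, seen from outside, the input $u=Qd$ acts like a replacement of $d$ by $\Theta d$. Define

$$
F_\rho(\overline G)=\inf\bigl\{\|H+BQ\|^2:\ (Q,\Theta)\text{ is a design},\ \|\Theta\|_\infty<r\bigr\}. \tag{6}
$$

This program is convex, and it is semidefinite for each fixed degree. We measure performance by

$$
J(T)=\frac1T\Bigl(\mathbb E\|z\|_{\le T}^2-\|G_{zv}\xi\|_{\le T}^2\Bigr),
$$

where the subtracted term does not depend on the controller.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\rho>1$.*

**(a)** *There is a $\rho$-safe controller, depending only on $G$ and $\rho$, such that $\limsup J(T)\le F_\rho(\overline G)$ for every admissible $\overline G$ and every $\xi$ of bounded power.*

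**(b)** *Every $\rho$-safe controller satisfies $\liminf J(T)\ge F_\rho(\overline G)$ for every admissible $\overline G$ when $\xi=0$. If $G_{wu}$ has full column rank on the unit circle, this holds for every $\xi$ of bounded power.*

**(c)** *Suppose that the normal ranks satisfy $\operatorname{rank}G_{wu}=\dim u\le\operatorname{rank}G_{zv}$. Then the bound in (b) for $\xi=0$ holds for every controller that merely satisfies (S1) with $\xi=0$, for all admissible environments and all horizons.*

> **NOTE.** The controllers in (b) and (c) may be designed from any environment model, including the exact one. A model whose accuracy is not assured therefore brings no long-run advantage over the controller in (a). Under the condition in (c), protecting the other operators costs nothing beyond protecting oneself. For a single input, that condition is just $G_{wu}\ne0$ and $G_{zv}\ne0$.

### 3.2 Frequency-Domain Analysis: The Limit on All Safe Controllers

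In the next two lemmas, $g$ is a polynomial column that vanishes nowhere in $\mathbb C$. It therefore has a polynomial left inverse. Part (b) needs only $g=1$.

**Lemma 3.1.** *Let $Q$ be a power series with $\|Q\|<\infty$, and put $M=G_{wd}+G_{wu}Q$. Suppose that*

$$
\|gRM\|\le r\|gRG_{wd}\|\quad\text{for every power series row }R. \tag{7}
$$

*Then there are designs $(Q',\Theta')$ with $\|\Theta'\|_\infty<r$ and $\|Q'-Q\|$ arbitrarily small.*

**Proof.** We first solve (5) with a Laurent series $\Theta$. If $G_{wd}=0$, then $M=0$ and $\Theta=I$ will do. Otherwise, the Smith–McMillan form [16] gives

$$
U_1G_{wd}=\Sigma W,\qquad U_2G_{wd}=0.
$$

Here $U_1$ and $U_2$ stack to a unimodular polynomial matrix, $\Sigma$ is rational, diagonal and nonsingular, and $W$ is polynomial with a polynomial right inverse $W^+$. Applying (7) to the rows of $U_2$ gives $U_2M=0$.

Put $Y=\Sigma^{-1}U_1M$, a Laurent series with finitely many negative powers. For a Laurent polynomial row $a$, the row $R=\lambda^ca\Sigma^{-1}U_1$ is a power series when $c$ is large. Thus (7) gives $\|gaY\|\le r\|gaW\|$. Since $g$ has a polynomial left inverse, $\|Y\|<\infty$, and

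$$
\int|g|^2\,a(\rho WW^*-YY^*)a^*\ge0 .
$$

The rows $a$ are uniformly dense among continuous conjugate-symmetric rows. Hence $YY^*\preceq\rho WW^*$ almost everywhere. In particular, $Y$ is bounded and $\|W^*(WW^*)^{-1}Y\|_\infty\le r$.

Approximate the continuous function $W^*(WW^*)^{-1}$ uniformly by a Laurent polynomial $Z_0$. Then $Z=Z_0+W^+(I-WZ_0)$ also approximates it, and $WZ=I$. For any $\epsilon>0$, we thus obtain $\Theta=ZY$ with $G_{wd}\Theta=M$ and $\|\Theta\|_\infty\le r+\epsilon$.

We next pass to polynomials. The Smith–McMillan form also shows that the kernel of $[G_{wu}\ \ {-G_{wd}}]$ has a polynomial basis $\begin{bmatrix}C_1\\ C_2\end{bmatrix}$ with a polynomial left inverse. Therefore

$$
Q=C_1X,\qquad \Theta=I+C_2X,
$$

where $\|X\|<\infty$ and $X$ has finitely many negative powers. Let $X^{(n)}$ be obtained by multiplying $X_p$ by $\min\{1,(1-p/n)_+\}$. Put $Q^{(n)}=C_1X^{(n)}$ and $\Theta^{(n)}=I+C_2X^{(n)}$. Coefficients of negative index are unchanged, so $Q^{(n)}$ is a polynomial and this pair is a design. Also $\|Q^{(n)}-Q\|\to0$.

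The $n$th Fejér mean of $\Theta$ multiplies $\Theta_p$ by $(1-|p|/n)_+$ and has norm at most $r+\epsilon$. Its weights on the products $C_{2,q}X_p$ differ from those in $\Theta^{(n)}$ by $O(1/n)$, and only $O(n)$ products have a nonzero weight. By the Cauchy–Schwarz inequality, the two functions differ uniformly by $O(n^{-1/2})$. Hence $\|\Theta^{(n)}\|_\infty\le r+2\epsilon$ for large $n$.

Finally, fix $\beta<1$ close to $1$. The design $\beta(Q^{(n)},\Theta^{(n)})+(1-\beta)(0,I)$ has second component of norm at most $1-\beta+\beta(r+2\epsilon)$. This is less than $r$ for small $\epsilon$. $\square$

The next lemma extracts such a filter from an arbitrary controller.

**Lemma 3.2.** *Fix an admissible $\overline G$, a sequence $\xi$, and a controller whose signals have finite second moments. Suppose that*

$$
\mathbb E\|gR\hat w\|_{\le T}^2\le\rho\,\mathbb E\|gR\hat w^0\|_{\le T}^2 \tag{8}
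$$

*for all $T$ and all polynomial rows $R$. Then $\liminf T^{-1}\mathbb E\|z-\mathbb Ez\|_{\le T}^2\ge F_\rho(\overline G)$.*

**Proof.** Call the lower limit $J_*$, and assume that it is finite. Define
$$Q^{(s)}=\sum_{p\ge0}\mathbb E[u_{s+p}d_s^{\mathsf T}]\lambda^p .$$
Let $\zeta$ equal $Xd+Yu$ plus a deterministic signal, where $X,Y$ are power series. By causality, $\mathbb E[\zeta_{s+p}d_s^{\mathsf T}]=(X+YQ^{(s)})_p$.

Let $\tilde Q^T$ be the average of $Q^{(s)}$ over $0\le s\le T-\sqrt T$. The entries of the $d_s$ are centered and orthonormal. Bessel's inequality and convexity give, for $h\le\sqrt T$,

$$
\mathbb E\|\zeta-\mathbb E\zeta\|_{\le T}^2\ge\sum_{s\le T}\|X+YQ^{(s)}\|_{\le T-s}^2\ge(T-\sqrt T)\,\|X+Y\tilde Q^T\|_{\le h}^2. \tag{9}
$$

Take $\zeta=z$ along horizons that realize $J_*$. Since $H+B\tilde Q^T$ contains the block $\alpha\tilde Q^T$, each coefficient of $\tilde Q^T$ stays bounded. A subsequence converges coefficientwise to some $Q$. Letting $T\to\infty$ and then $h\to\infty$ gives
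$$\alpha^2\|Q\|^2\le\|H+BQ\|^2\le J_* .$$

Inequality (8) extends to power series $R$ by truncation, and its right side is at most $\rho(T+1)\|gRG_{wd}\|^2$. Taking $\zeta=gR\hat w$ in (9) along the same subsequence proves (7). Since $B$ is stable, Lemma 3.1 gives $F_\rho(\overline G)\le\|H+BQ\|^2\le J_*$. $\square$

**Proof of Theorem 3.1(b).** Summing (S2) over time gives (8) with $g=1$. For $\xi=0$, Lemma 3.2 proves the claim.

For general $\xi$ of bounded power, it remains to bound $\|\mathbb Ez\|_{\le T}$ from below. Apply (S2) to $\ell=\sum_{t\le T}(\mathbb E\hat w_t)^{\mathsf T}\hat w_t$. This gives
$$\|\mathbb E\hat w\|_{\le T}^4\le\rho\|G_{wd}\|_\infty^2\|\mathbb E\hat w\|_{\le T}^2 .$$
Thus $\mu=\mathbb Eu$ satisfies

$$
\|G_{wu}\mu\|\le r\|G_{wd}\|_\infty. \tag{10}
$$

By the rank condition, there is a Laurent polynomial $Z$ with $\|I-ZG_{wu}\|_\infty\le\frac12$. Choose $c\ge0$ so that $\lambda^cZ$ is causal. The identity
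$$\lambda^c\mu=\lambda^cZG_{wu}\mu+\lambda^c(I-ZG_{wu})\mu$$
and (10) give $\|\mu\|_{\le T}\le C+\frac12\|\mu\|_{\le T+c}$ for a constant $C$. By (S1), $\|\mu\|_{\le T}=O(\sqrt T)$, so iteration yields $\|\mu\|\le2C$. Consequently
$$\|\mathbb Ez\|_{\le T}^2=\|G_{zv}\xi+B\mu\|_{\le T}^2=\|G_{zv}\xi\|_{\le T}^2+O(\sqrt T),$$
and Lemma 3.2 completes the proof. $\square$

> **NOTE.** By (10), the mean outflow caused by any remote disturbance has uniformly bounded total energy. A linear retrofit controller makes this outflow zero [3]. Safety thus forces a form of the retrofit constraint on nonlinear and adaptive controllers as well.

To prove (c), we add to the environment a strong, delayed echo of the outflow. The difficulty is that the controller may react to the echo. We show that any substantial reaction would itself be echoed, and is therefore excluded.

**Proof of Theorem 3.1(c).** Choose a constant column $e$ with $G_{zv}e\ne0$. Write $G_{zv}e=\lambda^\nu\chi g$, where $\nu\ge0$, $g$ is a polynomial column without zeros, and $\chi$ is a rational scalar with $\chi(0)$ finite and nonzero. By Lemma 3.2, it suffices to prove (8).

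Fix $\overline Q$, $R$ and $T$. The rank condition provides a constant matrix $S_1$ such that $G_{zv}S_1G_{wu}$ has full column normal rank. Let $R_1$ be the truncation of $R/\chi$ at degree $T$, and put $S=eR_1+c\lambda^{T+\nu+1}S_1$. Then

$$
G_{zv}S\equiv\lambda^\nu gR\pmod{\lambda^{T+\nu+1}}. \tag{11}
$$

For all but finitely many real $c$, the matrix $G_{zv}SG_{wu}$ has full column normal rank. Fix such a $c$.

Consider the admissible environment with parameter $\overline Q+\kappa\lambda^{T+1}S$. Up to time $T$, all signals are the same as for $\overline Q$. With $H,B$ still defined by $\overline Q$,

$$
z=Hd+Bu+\kappa\lambda^{T+1}G_{zv}S\hat w. \tag{12}
$$

The following estimates hold in root mean square as $\kappa\to\infty$, on every fixed horizon. Since $\hat w^0=G_{wd}d$, we have $z^0=O(\kappa)$. By (S1), both $z$ and $u$ are $O(\kappa)$. Dividing (12) by $\kappa$ gives $G_{zv}S\hat w=O(1)$, and hence $G_{zv}SG_{wu}u=O(1)$. This matrix has a rational left inverse, which is causal up to a fixed delay. Therefore $u=O(1)$.

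Now divide (S1) at horizon $2T+\nu+1$ by $\kappa^2$, and let $\kappa\to\infty$. Only the last term of (12) survives. By (11), the resulting inequality is (8). $\square$

### 3.3 Time-Domain Analysis: Attainment by Online Environment Modeling

The construction rests on an identity. For every design, (3) and (5) give

$$
H+BQ=A+H\Theta,\qquad A:=G_{zd}(I-\Theta)+G_{zu}Q. \tag{13}
$$

The operator can compute $A$. The environment enters only through $H$, which is the response of the *uncontrolled* network. So it suffices to model $H$, and this needs no probing.

We will repeatedly use one elementary fact.

**(L)** If $\Theta$ has degree at most $k$, the coefficients of $X\Theta$ with indices in $[p,q]$ have norm at most $\|\Theta\|_\infty$ times the norm of the coefficients of $X$ with indices in $[p-k,q+k]$.

**The controller.** Each sample $d_s$ is assigned a design $(Q_{[s]},\Theta_{[s]})$, chosen before $d_s$ is seen. The input is

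$$
u=\sum_{s\ge0}\lambda^sQ_{[s]}d_s .
$$

A response, once started, always runs to its end. Samples with $s<2^{j_0}$ receive the idle design. For $j\ge j_0$, stage $j$ covers $2^j\le s<2^{j+1}$ and uses the parameters

$$
k=j^2,\quad n=\lceil2^{3j/4}\rceil,\quad b_j=2^j+n+3k,\quad \delta_j=\frac{r-1}{j},\quad \sigma_j=r-3\delta_j .
$$

*Step 1 (modeling).* Assign the idle design for $2^j\le s<b_j$, and compute

$$
\hat H=\sum_{p=0}^{3k}\lambda^p\,\frac1n\sum_{t=2^j}^{2^j+n-1}z_{t+p}d_t^{\mathsf T}.
$$

*Step 2 (design and test).* Among designs of degree at most $k$ with $\|\Theta\|_\infty\le\sigma_j$, minimize the convex function

$$
V=\|A+\hat H\Theta\|_{\le2k}+(1+\delta_j^{-1})\|A\|_{>2k}.
$$

Take the minimizer of least coefficient norm. Keep it if $V\le\|\hat H\|_{\le k}$, and otherwise replace it by the idle design. Call the result $(Q,\Theta)$.

*Step 3 (use).* For $b_j\le s<2^{j+1}$, assign

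$$
\phi_s^2(Q,\Theta)+(1-\phi_s^2)(0,I),\qquad \phi_s=\min\Bigl\{1,\frac{s-b_j}{n},\frac{2^{j+1}-s}{n}\Bigr\}.
$$

To specify $j_0$, put
$$\eta_j=\rho k2^{-j}+4r^5(m+2)(3k+1)^22^{-j/2}/\delta_j .$$
Let $j_0\ge3$ be the least integer such that, for all $j\ge j_0$,

$$
b_j\le2^{j+1},\qquad \frac{2rk^2}{n}\le\delta_j,\qquad \sum_{j'\ge j}\eta_{j'}\le\delta_j. \tag{14}
$$

It exists because $k^2/n$ and $\eta_j$ decay exponentially, and it depends only on $\rho$ and $m$. Note that $1\le\sigma_j^2\le\rho-\delta_j$.

Since $A$ contains the block $\alpha Q$, the minimum in Step 2 is attained, and the result satisfies $\alpha\|Q\|\le(1+r)\|\hat H\|$. By induction over stages, all signals have finite moments of every order.

**Several operators.** We analyze $N$ operators at once. Their subsystems $G^1,\dots,G^N$ satisfy Assumption 2.1 and have independent disturbances. The stacked interconnection signals obey $\mathbf v=L\mathbf w+\overline{\mathbf d}$, where $L$ is causal and rational and the preexisting network is internally stable. Parts of the network that are not upgraded are included in $L$. All operators run the controller with the same $\rho$, $m$ and clock.

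As in (2), $v^i=\sum_l\overline Q^{il}\hat w^l+\xi^i$ with stable $\overline Q^{il}$. Fix an operator $i$ and drop its index. Define $H$ and $B$ by (3) with $\overline Q^{ii}$. Put $H^i=H$, and $H^l=G_{zv}\overline Q^{il}G^l_{wd}$ for $l\ne i$.

Let $\mathcal F_t$ be generated by all local disturbances up to time $t$. The designs assigned at time $s$ are $\mathcal F_{s-1}$-measurable. Responses to distinct samples are therefore centered and mutually orthogonal. By (5) and (13),

$$
\mathbb E\|z\|_{\le T}^2=\|G_{zv}\xi\|_{\le T}^2+\underbrace{\sum_{s\le T}\mathbb E\|A_{[s]}+H\Theta_{[s]}\|_{\le T-s}^2}_{C_{\rm own}(T)}+\sum_{l\ne i}\sum_{s\le T}\mathbb E\|H^l\Theta^l_{[s]}\|_{\le T-s}^2. \tag{15}
$$

Let $\varepsilon_j=\|\hat H-H\|_{\le3k}$ be the modeling error in stage $j$. The next lemma shows that the test in Step 2 protects against the whole unmodeled tail of $H$, however large it is.

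**Lemma 3.3.** *Every design assigned in stage $j$ satisfies, for all $h\ge0$,*

$$
\|A+H\Theta\|_{\le h}^2\le(\rho-\delta_j)\|H\|_{\le h+k}^2+4r^3\varepsilon_j^2/\delta_j .
$$

**Proof.** The idle design satisfies this inequality. By convexity, it suffices to treat a design kept in Step 2. Drop the index $j$. The test gives $V\le\|H\|_{\le k}+\varepsilon$. Using (L),

$$
\|A+H\Theta\|_{\le2k}\le\|H\|_{\le k}+(1+\sigma)\varepsilon,\qquad \|A\|_{>2k}\le\delta(\|H\|_{\le k}+\varepsilon).
$$

Again by (L), the coefficients of $H\Theta$ with indices in $(2k,h]$ have squared norm at most $\sigma^2(\|H\|_{\le h+k}^2-\|H\|_{\le k}^2)$. Since $\sigma\ge1$, the triangle inequality gives

$$
\|A+H\Theta\|_{\le h}\le(\sigma+\delta)\|H\|_{\le h+k}+(1+\sigma+\delta)\varepsilon\le(r-2\delta)\|H\|_{\le h+k}+2r\varepsilon .
$$

The claim follows from the Cauchy–Schwarz estimate
$$\bigl((r-2\delta)x+y\bigr)^2\le(r-\delta)\bigl((r-2\delta)x^2+y^2/\delta\bigr)\le(\rho-\delta)x^2+ry^2/\delta.\qquad\square$$

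The modeling error is in turn bounded by the cost already incurred. This is why no constant of the environment appears.

**Lemma 3.4.** $\ \mathbb E\varepsilon_j^2\le(m+2)(3k+1)^2n^{-2}\,\mathbb E\|z\|_{\le b_j-1}^2$.

**Proof.** Fix $p\le3k$, and put $X_t=z_{t+p}d_t^{\mathsf T}-H_p$ for $2^j\le t<2^j+n$. All operators assign idle designs during Step 1. Hence $z_{t+p}=H_pd_t+z'$, where $d_t$ is independent of $z'$ and $\mathcal F_{t-1}$ jointly. It follows that $\mathbb E[X_t\mid\mathcal F_{t-1}]=0$ and, by the Gaussian fourth moments,

$$
\mathbb E|X_t|^2\le m\,\mathbb E|z'|^2+(m+2)|H_p|^2\le(m+2)\,\mathbb E|z_{t+p}|^2 .
$$

Since $X_t$ is $\mathcal F_{t+p}$-measurable, $X_t$ and $X_{t'}$ are orthogonal when $|t-t'|>p$. Thus $\mathbb E|\sum_tX_t|^2\le(2p+1)\sum_t\mathbb E|X_t|^2$. Divide by $n^2$ and sum over $p$. $\square$

**Theorem 3.2.** *Consider the network of $N$ operators described above.*

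**(i)** *For every remote disturbance and every $T$, (S1) holds for each operator, and (S2) holds for every affine function of all the interconnection signals.*

**(ii)** *If $\xi$ has bounded power, then each operator satisfies, for every fixed design $(Q^\star,\Theta^\star)$ with $\|\Theta^\star\|_\infty<r$,*
$$C_{\rm own}(T)\le T\|H+BQ^\star\|^2+O(T^{3/4}\log^2T).$$
*The implied constant depends on $\rho$, $m$, the network, $\xi$ and the design.*

**Proof.** *Condition (S1).* We use induction on $T$. For $0\le s\le T$, put

$$
f_1(s)=\sum_l\|H^l\|_{\le T-s}^2,\qquad f(s)=f_1(s)+|(G_{zv}\xi)_s|^2 .
$$

Then $f_1$ is nonincreasing and $\mathbb E\|z^0\|_{\le T}^2=\sum_sf(s)$. For each stage with $b_j\le T$, put $D_j=\sum_{s<b_j}f(s)$.

A time $s$ outside every Step 3 contributes $f_1(s)$ to the two sums in (15). By Lemma 3.3 and (L), a time $s$ in Step 3 of stage $j$ contributes at most

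$$
(\rho-\delta_j)f_1(s-k)+4r^3\,\mathbb E\varepsilon_j^2/\delta_j .
$$

Summed over that step, $f_1(s-k)$ exceeds $f_1(s)$ by at most $kf_1(2^j)\le k2^{-j}D_j$. The induction hypothesis gives
$$\mathbb E\|z\|_{\le b_j-1}^2\le\rho\,\mathbb E\|z^0\|_{\le b_j-1}^2\le\rho D_j .$$
The step has at most $2^j$ samples, and $2^j/n^2\le2^{-j/2}$. By Lemma 3.4, the shift by $k$ and the modeling error together add at most $\eta_jD_j$.

Let $j(s)$ be the stage containing $s$, with $j(s)=j_0$ for $s<2^{j_0}$. Since $s<b_j$ implies $j\ge j(s)$, condition (14) gives

$$
\mathbb E\|z\|_{\le T}^2\le\sum_{s\le T}\Bigl(\rho-\delta_{j(s)}+\sum_{j\ge j(s)}\eta_j\Bigr)f(s)\le\rho\,\mathbb E\|z^0\|_{\le T}^2 .
$$

*Condition (S2).* For one operator, let $\boldsymbol\Theta$ be the infinite matrix whose $s$th block column is the coefficient sequence of $\lambda^s\Theta_{[s]}$. We claim that its $\ell_2$-induced norm is at most $r$ on every sample path.

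In stage $j$, let $\Phi$ be multiplication by $\phi_s$, extended by zero outside Step 3. Regard $\Theta$ as a convolution operator on two-sided sequences. Then

$$
I+(\Theta-I)\Phi^2=(I-\Phi^2+\Phi\Theta\Phi)+(\Theta\Phi-\Phi\Theta)\Phi .
$$

The first term is the compression of $\operatorname{diag}(I,\Theta)$ by the isometry $x\mapsto((I-\Phi^2)^{1/2}x,\Phi x)$. Its norm is therefore at most $\sigma_j$. Since $\phi$ is $1/n$-Lipschitz, the second term has norm at most $\sum_{|p|\le k}r|p|/n\le\delta_j$.

The rows and columns of $(\Theta-I)\Phi^2$ are supported in $[b_j-k,\,2^{j+1}+k]$. These intervals consist of nonnegative times and are disjoint for distinct stages. So $\boldsymbol\Theta$ is block diagonal with blocks of norm at most $r$, which proves the claim.

An affine function of the interconnection signals is an affine function of the outflows. Without control, it equals $c+\sum_{l,s}x^l_sd^l_s$ for deterministic, finitely supported rows $x^l$. With control, (5) shows that it equals $c+\sum_{l,s}(x^l\boldsymbol\Theta^l)_sd^l_s$. Each coefficient $(x^l\boldsymbol\Theta^l)_s$ is $\mathcal F_{s-1}$-measurable. The mean square is therefore

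$$
c^2+\sum_l\mathbb E\|x^l\boldsymbol\Theta^l\|^2\le\rho\Bigl(c^2+\sum_l\|x^l\|^2\Bigr).
$$

*Part (ii).* Now $\mathbb E\|z^0\|_{\le T}^2=O(T)$, so (S1) and Lemma 3.4 give $\mathbb E\varepsilon_j^2=O(j^42^{-j/2})$. Put $\gamma=\|H+BQ^\star\|$. For large $j$, the design $(Q^\star,\Theta^\star)$ is feasible in Step 2, and hence

$$
V_{\min}\le\gamma+r\varepsilon_j+(1+\delta_j^{-1})\|A^\star\|_{>2k}.
$$

The result of Step 2 satisfies

$$
\|A+H\Theta\|\le V_{\min}+r\varepsilon_j+r\|H\|_{>k}.
$$

For a kept design, this follows from (L). Otherwise it follows from $\|H\|\le\|\hat H\|_{\le k}+\varepsilon_j+\|H\|_{>k}$ and $\|\hat H\|_{\le k}<V_{\min}$.

The tails of $A^\star$ and $H$ decay exponentially in $k=j^2$. Thus $\mathbb E\|A+H\Theta\|^2\le\gamma^2+O(j^22^{-j/4})$. All but $O(2^{3j/4})$ samples of stage $j$ receive this design, and by convexity each remaining sample contributes $O(1)$. Summing over $j\le\log_2T$ proves (ii). $\square$

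**Proof of Theorem 3.1(a).** Apply Theorem 3.2 with $N=1$. Then $J(T)=C_{\rm own}(T)/T$, and we take the infimum over $(Q^\star,\Theta^\star)$. $\square$

## 4 The Motivating Example Revisited

Subsystem (4) satisfies Assumption 2.1 and both rank conditions of Theorem 3.1. Its limit has a closed form as the control weight vanishes.

**Proposition 4.1.** *For subsystem (4), let $\overline G\ne-1$ be stable and put $\Psi=|1+\overline G|^2$. Define $\theta>0$ by $\int\log^+(\rho\Psi/\theta)=\log\rho$. Then*

$$
\lim_{\alpha\to0}F_\rho(\overline G)=\int\min\{\rho\Psi,\theta\}. \tag{16}
$$

**Proof.** Here $\Theta=1+\lambda Q$. The left side is thus the infimum of $\int\Psi|\Theta|^2$ over polynomials with $\Theta(0)=1$ and $\|\Theta\|_\infty<r$.

At each frequency, $x^\star=\min\{\rho,\theta/\Psi\}$ minimizes $\Psi x-\theta\log x$ over $0<x\le\rho$. The choice of $\theta$ gives $\int\log x^\star=0$, while Jensen's formula gives $\int\log|\Theta|^2\ge0$. Hence $\int\Psi|\Theta|^2\ge\int\Psi x^\star$, which is the right side of (16).

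Conversely, the outer function with squared modulus $x^\star$ takes the value $1$ at the origin. Its Fejér means, shrunk slightly toward $1$, are feasible and approach this bound. $\square$

By reverse water-filling [15], the right side of (16) equals
$$\rho\,D\bigl(\tfrac12\log\rho\bigr),$$
where $D$ is the distortion-rate function, in nats, of the uncontrolled Gaussian output. It tends to the uncontrolled cost $\int\Psi$ as $\rho\downarrow1$. In this example, any lasting improvement therefore requires accepting some possible harm.

A small allowance can nevertheless give a large improvement. Take $\overline G=a\lambda/(1-a\lambda)$ as in Section 2.3, and let $r\le1+a$. With $c=(1+a)/r-1$, the function $\Theta=(1-a\lambda)/(1-c\lambda)$ has norm $r$. Approximating it as in the proof bounds (16) above by $1/(1-c^2)$. For $a=0.999$, the uncontrolled cost is about $500$, and the bound is as follows.

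| Allowed factor $\rho$ | $1.01$ | $1.1$ | $2$ | $(1+a)^2$ |
|---|---|---|---|---|
| Upper bound on (16) | $46.1$ | $5.6$ | $1.21$ | $1$ |

For $\rho<(1+a)^2$, the limit (16) strictly exceeds the unconstrained optimum $1$. Indeed, $\int\log(\Psi x^\star)=0$, so equality would force $x^\star=|1-a\lambda|^2$, which exceeds $\rho$ near $\lambda=-1$. By Theorem 3.1, no amount of learning closes this gap.

## 5 Concluding Remarks

Under Assumption 2.1, we determined the best long-run performance of a retrofit whose harm is bounded by $\rho$ in every admissible environment. In undisturbed environments it is the value of the convex program (6), and under a rank condition it remains so with remote disturbances of bounded power. One controller with online modeling attains it in all these environments, and operators using that controller together do not compound their harm.

The results have clear limits. They require an exact subsystem model and a time-invariant environment, and the harm bounds hold in expectation. For several operators, we proved safety and a bound on the cost due to each operator's own disturbance, but not joint optimality. The schedule was chosen to simplify the proof, and its initial idle period is far too long for direct use. Finding the shortest safe learning period, and allowing errors in the subsystem model, remain open.

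## References

[1] T. Ishizaki, T. Sadamoto, J. Imura, H. Sandberg, K. H. Johansson, Retrofit control: Localization of controller design and implementation, Automatica 95 (2018) 336–346.

[2] T. Ishizaki, T. Kawaguchi, H. Sasahara, J. Imura, Retrofit control with approximate environment modeling, arXiv:1810.01141.

[3] T. Ishizaki, H. Sasahara, M. Inoue, T. Kawaguchi, J. Imura, Modularity-in-design of dynamical network systems: Retrofit control approach, arXiv:1902.01625.

[4] H. Sasahara, T. Ishizaki, J. Imura, Parameterization of retrofit controllers, arXiv:1911.04915.

[5] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári, Conservative bandits, in: ICML, 2016.

[6] J. Yang, P. Li, T. Li, A. Wierman, S. Ren, Anytime-competitive reinforcement learning with policy prior, in: NeurIPS, 2023, arXiv:2311.01568.

[7] T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, S. Low, Robustness and consistency in linear quadratic control with untrusted predictions, Proc. ACM Meas. Anal. Comput. Syst. 6 (1) (2022).

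[8] V. Saligrama, When can safe controllers adapt? Information before commitment, arXiv:2607.16895.

[9] S. Lale, K. Azizzadenesheli, B. Hassibi, A. Anandkumar, Adaptive control and regret minimization in linear quadratic Gaussian (LQG) setting, arXiv:2003.05999.

[10] M. Simchowitz, K. Singh, E. Hazan, Improper learning for non-stochastic control, in: COLT, 2020.

[11] C. Langbort, J.-C. Delvenne, Distributed design methods for linear quadratic control and their limitations, IEEE Trans. Autom. Control 55 (9) (2010) 2085–2093.

[12] F. Farokhi, K. H. Johansson, Adaptive control design under structured model information limitation: A cost-biased maximum-likelihood approach, arXiv:1208.2322.

[13] J. Anderson, J. C. Doyle, S. Low, N. Matni, System level synthesis, arXiv:1904.01634.

[14] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966) 413–415.

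[15] T. Berger, Rate Distortion Theory, Prentice-Hall, 1971.

[16] T. Kailath, Linear Systems, Prentice-Hall, 1980.
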